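\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{tikz-cd}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Graph sampling without replacement by lagged random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that equal-probability sampling without replacement is possible by tracing links from a single seed, in any connected graph, at a cost that is nearly linear in the sample size. Starting from one edge at equilibrium, the design selects distinct edges one after another, and the first $k$ of them include each of the $R$ edges of the graph with probability exactly $k/R$. On average it observes $k^{1+o(1)}$ nodes to do so, whatever the size, degrees or mixing time of the graph. The sample mean is exactly unbiased and attains the Godambe--Joshi bound. In contrast, a walk that remembers only $q$ unlabelled nodes must observe of order $k^2/q$ distinct nodes in some graphs, however it is stopped and subsampled.
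\end{abstract}

\noindent \emph{Key words:} link tracing, inclusion probability, traverse, Dirichlet form, Bernoulli factory, prediction estimator

\section{Introduction}

Let $G=(U,A)$ be an unknown connected simple undirected graph, of order $N=|U|$ and size $R=|A|\geq 1$. To \emph{observe} a node is to obtain the list of its neighbours. A \emph{link-tracing design} observes the two ends of one \emph{seed} edge, and afterwards only neighbours of nodes already observed. Its \emph{cost} is the number of distinct nodes observed. We take the seed to be uniform on $A$, as is the edge crossed by a random walk at equilibrium. No further seeds or random jumps are available.

The usual designs are of two kinds. Random walks have known stationary probabilities (Thompson, 2006; Avrachenkov et al., 2010), but they sample with replacement, and the probability that a unit is included at all depends on unobserved parts of $G$. Traversals, such as breadth-first search, sample without replacement, but with unknown and unequal probabilities. Kurant et al. (2011) and Gile (2011) correct for these under a random graph model. Kurant et al. also give estimators that are unbiased in any graph, and find their variance to be large. Under snowball sampling one can calculate the inclusion probability of a unit after identifying the seeds that lead to it (Oguz-Alper and Zhang, 2020), but both this probability and the sample size are dictated by the graph.

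The \emph{lagged random walk (LRW)} of Zhang (2021) takes a step from the first kind towards the second. By remembering its previous state it revisits fewer nodes, while its stationary distribution is unchanged. Zhang asks about walks with a longer lag $q$, and about a prediction form of the estimator, in which only the unobserved part of the graph is uncertain. Zhang (2022) obtains equal-probability sampling without replacement by LRW when the sampler can arrange the units in a cycle, and notes that the inclusion probabilities become intractable once repetitions occur.

We show that, with enough memory, one can have both properties in \emph{every} connected graph. We construct a link-tracing design whose first $k$ selections form a set $s$ of $k$ distinct edges with
\begin{equation}\label{main}
\Pr(e\in s)=\frac kR\quad\text{for all } e\in A,
\qquad
E(\text{cost})\leq Ck\exp\big(C\sqrt{\log k}\big),
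\end{equation}
for every $k\leq R$. Here and below $C$ denotes an absolute constant, whose value may change between occurrences. The exponent $1$ of $k$ is optimal, since the cost is at least $k/3$ in a cubic graph. We show also that LRW, with any backtracking weight, cannot do better than exponent $2$.

Earlier work has used memory mainly to reduce the error of long-run averages, by avoiding the previous node (Neal, 2004; Lee et al., 2012) or by using the whole history (Zhou et al., 2015; Doshi et al., 2023; Ding and Anantharam, 2026). Those results do not give the inclusion probabilities of a sample that is small compared with $G$. Indeed, even a short memory can make the stationary distribution hard to find (Avena et al., 2026). The quadratic rate for pure random walks is familiar from Barnes and Feige (1996), where the cost is the number of steps. Bukh and Dubroff (2026) speed up a walk by steering it with knowledge of the graph. Fanti et al. (2015) have a related aim, which is to grow a subtree of a regular tree that conceals its seed. We know of no earlier design that satisfies \eqref{main} in general graphs.

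In Section \ref{sampling} we define a walk with uniform stationary distribution, and prove that it seldom revisits an edge. Section \ref{wor} turns it into an exact design without replacement, and Section \ref{estimation} deals with estimation. The limitation of short lags is established in Section \ref{illustration}. Section \ref{remark} lists some open questions.

\section{Leaping walk sampling}\label{sampling}

Let $d_i$ be the degree of node $i$. The \emph{edge walk} $\{\xi_t\}$ moves from an edge by choosing one of its ends at random, and then one of the edges at that end at random. Its transition matrix
\[
P(e,f)=\frac12\sum_{i\in e\cap f}\frac1{d_i}
\]
is symmetric and positive semidefinite. Let $\rho_t$ be the number of distinct edges among $\xi_0,\dots,\xi_t$.

Fix an integer $q\geq2$, and let $H=\sum_{t=1}^{8q^2}1/t$. A \emph{leap} from edge $e$ is made as follows.
\begin{enumerate}[label=(\roman*)]
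\item Draw a duration $t\in\{1,\dots,8q^2\}$ with probability $1/(Ht)$. Independently, draw an allowance $m\in\{2,\dots,q\}$ with $\Pr(m\geq j)=2/j$ for $2\leq j\leq q$.
\item Run the edge walk from $e$ for $t$ steps, observing the ends of the edges entered. Abandon it if it is about to enter an $(m+1)$th distinct edge.
\item Move to $\xi_t$ if the run is completed, and go back to $e$ otherwise.
\end{enumerate}
The \emph{leaping walk} $\{Z_j\}$ consists of the states after successive leaps. During a leap the walker remembers up to $q$ distinct edges, and it may backtrack over all of them. Long leaps tend to succeed where the edge walk keeps repeating itself, which is where they cost little.

\subsection{Stationary distribution}

For $f\neq e$, the transition probability of the leaping walk is
\begin{equation}\label{Q}
Q(e,f)=\frac1H\sum_{t=1}^{8q^2}\frac1t\,E_e\Big[\frac{2}{\rho_t}\,\mathbb I(\xi_t=f,\ \rho_t\leq q)\Big].
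\end{equation}

\begin{lemma}\label{lem:stat}
The matrix $Q$ is symmetric, so that the uniform distribution on $A$ is stationary. Whatever the past, a leap observes on average at most $2\log q$ new nodes.
\end{lemma}

\begin{proof}
Reversing a path of the edge walk changes neither the product of its transition probabilities nor its number of distinct edges. Hence \eqref{Q} is symmetric. Each distinct edge after the first has at most one new end, and $E(m-1)=\sum_{j=2}^q2/j\leq2\log q$.
\end{proof}

\subsection{Number of revisits}

For a real function $g$ on $A$, let
\[
\mathcal D_P(g)=g^\top(I-P)g=\frac12\sum_{e,f}P(e,f)\{g(e)-g(f)\}^2,
\]
and define $\mathcal D_Q$ in the same way. By \eqref{Q},
\begin{equation}\label{F}
\mathcal F(g)\coloneqq H\,\mathcal D_Q(g)
=\sum_{t=1}^{8q^2}\frac1t\sum_{e\in A}E_e\Big[\frac{\{g(\xi_t)-g(e)\}^2}{\rho_t}\,\mathbb I(\rho_t\leq q)\Big].
\end{equation}
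The term $t=1$ equals
\[
\mathcal D_P(g)=\frac12\sum_{i\in U}\sum_{e\ni i}\{g(e)-\bar g_i\}^2,
\]
where $\bar g_i$ is the mean of $g$ over the edges at $i$. A node shared by edges $e$ and $f$ contributes at least $\{g(e)-g(f)\}^2/4$ to this sum. If $e_0,\dots,e_l$ is a shortest chain from $e_0$ to $e_l$ in which successive edges share a node, then the shared nodes are distinct. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{chain}
\{g(e_0)-g(e_l)\}^2\leq4l\,\mathcal D_P(g)\leq4l\,\mathcal F(g).
\end{equation}
In particular, one step of the edge walk changes $g$ by at most $2\sqrt{\mathcal F(g)}$.

The next lemma is the main estimate. In effect it replaces the factor $l$ in \eqref{chain}, for distances up to $q$, by
\[
K=2^{8+8\sqrt\Lambda},\qquad\text{where}\quad\Lambda=\log_2(8q^3).
\]
Given $g$, call an edge $e$ \emph{$(S,t,\delta,p)$-mobile} if, with probability at least $p$, the edge walk from $e$ has a time $u\leq t$ such that
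\[
\xi_0,\dots,\xi_u\in S\qquad\text{and}\qquad|g(\xi_u)-g(e)|\geq\delta.
\]

\begin{lemma}\label{lem:key}
Suppose that some edge is $(S,t,\delta,p)$-mobile, where $|S|\leq q$, $t\leq8q^2$ is an integer, and $\delta,p>0$. Then $p\delta^2\leq K\mathcal F(g)$.
\end{lemma}

\begin{proof}
Let $B=2^{2\sqrt\Lambda}$. We claim that at least one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $p\delta^2\leq256B^2\mathcal F(g)$.
\item Some edge is $(S',t',\delta',p')$-mobile, where $S'\subseteq S$, $t'\leq t$ is an integer, $|S'|t'\leq|S|t/B$ and $p'\delta'^2\geq p\delta^2/256$.
\end{enumerate}
Mobility requires $|S|t\geq1$, and initially $|S|t\leq2^\Lambda$. Hence (b) can be applied at most $\sqrt\Lambda/2$ times in succession before (a) holds. The claim thus gives
\[
p\delta^2\leq256^{1+\sqrt\Lambda/2}B^2\mathcal F(g)=K\mathcal F(g).
\]

Suppose that both (a) and (b) fail. Then $\mathcal F(g)<\delta^2/256$, so each step changes $g$ by less than $\delta/8$. Write $\tau(a)$ for the first time $u$ at which $|g(\xi_u)-g(\xi_0)|\geq a$.

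\smallskip
I. \emph{Many edges are mobile.} Let $e$ be the given edge, and let $\mathcal A$ be the event in the definition of its mobility. Let $W\subseteq S$ be the set of $(S,t,\delta/2,p/2)$-mobile edges, and let $\sigma$ be the first time the walk is outside $W$.

On $\mathcal A\cap\{\sigma\leq\tau(\delta/4)\}$ we have $|g(\xi_\sigma)-g(e)|<3\delta/8$. The walk after time $\sigma$ must then change $g$ by more than $\delta/2$ within $t$ steps, while remaining in $S$. Since $\xi_\sigma\notin W$, the strong Markov property bounds the probability of this by $p/2$. On the rest of $\mathcal A$, the walk remains in $W$ up to time $\tau(\delta/4)\leq t$. Thus $e$ is $(W,t,\delta/4,p/2)$-mobile. As (b) fails, $|W|>|S|/B$.

\smallskip
II. \emph{The change in $g$ persists.} Let $t'=\lfloor t/B\rfloor$. As (b) fails, no edge is $(S,t',\delta/8,p/4)$-mobile. Start the walk from any $f\in W$, and put $\tau_1=\tau(\delta/4)$ and $\tau_2=\tau(\delta/2)$.

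With probability at least $p/2$, we have $\tau_2\leq t$ and the walk is in $S$ up to time $\tau_2$. With probability at most $p/4$, the time $\tau_1$ is finite and the walk after $\tau_1$ changes $g$ by at least $\delta/8$ within $t'$ steps while remaining in $S$. So, with probability at least $p/4$, the first event occurs and the second does not.

In that case $\tau_2>\tau_1+t'$, because $g$ changes by more than $\delta/8$ between $\tau_1$ and $\tau_2$. Consequently each of the $t'+1>t/B$ times $u\in[\tau_1,\tau_1+t']$ satisfies
\[
1\leq u\leq t,\qquad\rho_u\leq|S|,\qquad|g(\xi_u)-g(f)|\geq\delta/8.
\]

\smallskip
III. Keeping only these terms in \eqref{F}, we obtain
\[
\mathcal F(g)\geq|W|\cdot\frac p4\cdot\frac tB\cdot\frac1t\cdot\frac{\delta^2}{64|S|}\geq\frac{p\delta^2}{256B^2}.
\]
This is (a), a contradiction.
\end{proof}

\begin{lemma}\label{lem:green}
Let $R\geq q$, $T\geq1$ and $\beta=T/(T+1)$. For every edge $e$,
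\[
\Gamma(e)\coloneqq\sum_{j\geq0}\beta^jQ^j(e,e)\leq\max\Big\{\frac{2(T+1)}q,\ 32KH\Big\}.
\]
\end{lemma}

\begin{proof}
Let $g(f)=\sum_j\beta^jQ^j(f,e)\geq0$. Then
\begin{equation}\label{resolvent}
\Gamma(e)=g(e)=g^\top(I-\beta Q)g=\frac{\|g\|^2}{T+1}+\beta\,\mathcal D_Q(g).
\end{equation}
Let $a$ be the $q$th largest value of $g$, counted with multiplicity, so that $a^2\leq\|g\|^2/q$. Put $S=\{f:g(f)>a\}$ and $\Delta=\max\{g(e)-a,0\}$. Note that $|S|<q\leq R$. We show that
\begin{equation}\label{drop}
\Delta^2\leq8K\mathcal F(g).
\end{equation}
We may assume that $\mathcal F(g)<\Delta^2/16$. Then $e\in S$, and each step changes $g$ by less than $\Delta/2$.

Let $h(f)$ be the expected number of visits to $e$ by the edge walk from $f$ before it leaves $S$. We have $h=0$ outside $S$, $h\leq h(e)$, and $\mathcal D_P(h)=h(e)$. A shortest chain from $e$ to $A\setminus S$ has fewer than $q$ steps, so \eqref{chain} gives $h(e)\leq4q$. By the symmetry of $P$, the expected time for the walk from $e$ to leave $S$ is $\sum_fh(f)\leq4q^2$.

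The walk thus leaves $S$ within $8q^2$ steps with probability at least $1/2$. One step before it leaves, $g$ is below $a+\Delta/2$. Hence $e$ is $(S,8q^2,\Delta/2,1/2)$-mobile, and \eqref{drop} follows from Lemma \ref{lem:key}. Finally,
\[
\Gamma(e)^2\leq2a^2+2\Delta^2\leq\frac2q\|g\|^2+16KH\,\mathcal D_Q(g).
\]
Comparing this with \eqref{resolvent}, where $\beta\geq1/2$, proves the lemma.
\end{proof}

Since $KH\leq C\exp(C\sqrt{\log q})$, the leaping walk returns to its starting edge only $q^{o(1)}$ times on average in $q$ leaps, in any graph with $R\geq q$.

\section{Sampling without replacement}\label{wor}

At equilibrium, all edges have the same expected number of visits. A second-phase sample, drawn with probabilities proportional to the realised numbers of visits, would therefore have equal unconditional inclusion probabilities. The obstacle is that on rare paths some of the second-phase probabilities exceed one. We remove it exactly, by averaging each such path with ordinary ones.

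\subsection{Given sample size}\label{fixed}

Fix $k\geq1$. For a positive integer $L$, put
\[
q=12kL,\qquad J=\lceil64KH\rceil,\qquad M=JL,\qquad T=2kM,
\]
where $K$ and $H$ are evaluated at this $q$. Choose the smallest $L$ for which $2^L\geq6kT$. As $J\leq Cq$, we have $L\leq C\log(2k)$, and so
\begin{equation}\label{size}
q+T\log q\leq Ck\exp\big(C\sqrt{\log k}\big).
\end{equation}
Assume for now that $R\geq q$, and let $\beta=T/(T+1)$. Since $T+1\leq3kJL$, Lemma \ref{lem:green} gives $\Gamma(f)\leq J/2$ for every $f$.

A \emph{trial} at $f$ runs the leaping walk from $f$, terminating it with probability $1-\beta$ before each leap. The trial succeeds, and ends, as soon as $J$ of its leaps have ended at $f$. It makes at most $T$ leaps on average. Its probability of success is positive, and satisfies
\begin{equation}\label{gamma}
\gamma_f=\{1-1/\Gamma(f)\}^J\leq\exp(-2)<1/4.
\end{equation}

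We shall need a Bernoulli factory (Keane and O'Brien, 1994). Let $c>1$ and $0<\epsilon<1$ be given, together with a coin whose unknown probability of heads is $\gamma\leq(1-\epsilon)/c$. The algorithm of Huber (2016) produces a toss with probability exactly $c\gamma$, using on average at most $9.5c/\epsilon$ tosses of the given coin. By \eqref{gamma}, a toss with probability $2\gamma_f$ thus takes at most $38$ trials on average.

For a path $\omega=(Z_0,\dots,Z_{T-1})$, let $\Pr_e(\omega)$ be its probability under the leaping walk from $e$, and let $n_f(\omega)$ be its number of visits to $f$. Call $\omega$ \emph{crowded} if
\[
\nu(\omega)\coloneqq\sum_{f\in A}\max\{n_f(\omega)-M,0\}>0.
\]

\begin{lemma}\label{lem:boost}
There is a routine which, started from any edge $e$, returns either a crowded path or nothing. It returns each crowded path $\omega$ with probability exactly $2k\Pr_e(\omega)$, and makes at most $80T$ leaps on average.
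\end{lemma}

\begin{proof}
The routine has four steps. The division by $\nu$ in the last one is the device of Karp and Luby (1983).
\begin{enumerate}[label=(\roman*)]
\item Draw $u$ uniformly from $\{0,\dots,T-1\}$. Make $u$ leaps from $e$, ending at $f$, say.
\item Make up to $L$ independent tosses with probability $2\gamma_f$. At the first tail, stop and return nothing.
\item Make fresh trials at $f$ until $L$ have succeeded. Append the successful ones to the path of step (i), and let $\lambda$ be their total number of leaps. Return nothing if $u+\lambda>T-1$.
\item Continue the leaping walk up to time $T-1$. Return the resulting path $\omega$ with probability $2kT/\{2^L\beta^\lambda\nu(\omega)\}$, and nothing otherwise.
\end{enumerate}
The path in step (iv) visits $f$ at least $M+1$ times, so $\nu(\omega)\geq1$. Since $\beta^\lambda\geq\beta^T>1/3$ and $2^L\geq6kT$, the last probability is at most one.

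A given crowded $\omega$ can arise from precisely those $u$ for which $Z_u$ recurs at least $M$ times after time $u$. There are $\nu(\omega)$ such values. Each of them determines $f$, $\lambda$ and the $L$ successful trials, and contributes the probability
\[
\frac1T\cdot(2\gamma_f)^L\cdot\frac{\beta^\lambda\Pr_e(\omega)}{\gamma_f^L}\cdot\frac{2kT}{2^L\beta^\lambda\nu(\omega)}
=\frac{2k\Pr_e(\omega)}{\nu(\omega)}.
\]
Summing over $u$ gives $2k\Pr_e(\omega)$.

Steps (i) and (iv) together make fewer than $T$ leaps. Step (ii) makes at most two tosses on average, hence at most $76$ trials. Given $f$, the expected number of trials in step (iii) is $(2\gamma_f)^LL/\gamma_f\leq2L\cdot2^{1-L}\leq2$. Wald's identity completes the proof.
\end{proof}

For the second phase we use the design of Sampford (1967). Given numbers $p_f\in[0,1]$ with integer sum $k$, it selects exactly $k$ distinct units, with inclusion probabilities $p_f$ and pairwise inclusion probabilities at most $p_fp_{f'}$. Units with $p_f=1$ are taken with certainty.

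\begin{proposition}\label{prop:fixed}
For every $k$ there is a link-tracing design which, in every connected graph with $R\geq k$, selects a set $s$ of exactly $k$ distinct edges and satisfies \eqref{main}.
\end{proposition}

\begin{proof}
First search breadth-first until $q+1$ nodes are observed or the graph is exhausted. If $N\leq q$, then $G$ is known and we take a simple random sample. Which case occurs does not depend on the seed. Suppose now that $N>q$, so that $R\geq q$.

Given the seed $e$, Lemma \ref{lem:boost} implies that a path is crowded with probability at most $1/(2k)$. Generate paths from $e$ until an uncrowded one, $\omega$, is obtained. This takes at most two attempts on average. Independently, run the routine of Lemma \ref{lem:boost} from $e$. Set
\[
p_f=\frac1{2M}\times
\begin{cases}
n_f(\omega)&\text{if nothing is returned,}\\[2pt]
\big(1-\frac1{2k}\big)n_f(\omega)+\frac1{2k}n_f(\omega')&\text{if $\omega'$ is returned.}
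\end{cases}
\]
In both cases $\sum_fp_f=T/(2M)=k$. Moreover $p_f\leq1$, because $n_f(\omega)\leq M$ and $n_f(\omega')\leq T=2kM$. Select $s$ by Sampford's design with these probabilities.

To calculate $E(p_f)$, define a third path $\omega^*$. If $\omega'$ was returned, let $\omega^*=\omega'$ with probability $1/(2k)$. In all other cases let $\omega^*=\omega$. Then
\begin{equation}\label{star}
p_f=E\{n_f(\omega^*)\mid\text{first phase}\}/(2M).
\end{equation}
By Lemma \ref{lem:boost}, $\omega^*$ equals each crowded path with exactly its probability under $\Pr_e$. The remaining probability is spread over the uncrowded paths in proportion to $\Pr_e$. So $\omega^*$ is distributed as the leaping walk from $e$. As the seed is uniform, Lemma \ref{lem:stat} gives
\[
\Pr(f\in s)=E(p_f)=\frac{T}{2MR}=\frac kR.
\]
The design makes at most $82T$ leaps on average. The bound on its cost follows from Lemma \ref{lem:stat} and \eqref{size}.
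\end{proof}

\subsection{Draw-by-draw selection}\label{sequential}

The sample size need not be chosen in advance.

\begin{theorem}\label{thm:main}
There is a link-tracing design which, in every connected graph, lists the edges without repetition as $e_1,\dots,e_R$, in such a way that
\[
\Pr(e_k=e)=1/R\qquad\text{for all }e\in A\text{ and }1\leq k\leq R.
\]
For every $k$, its expected cost up to the selection of $e_k$ is at most $Ck\exp(C\sqrt{\log k})$. In particular, $s=\{e_1,\dots,e_k\}$ satisfies \eqref{main}.
\end{theorem}

\begin{proof}
Let $b_j=2^{j+2}(j+1)^2$. Stage $j=0,1,\dots$ selects the edges $e_k$ with $2^j\leq k<2^{j+1}$. It begins by checking, breadth-first, whether $N\leq b_j$.

Suppose that $N>b_j$. Apply Proposition \ref{prop:fixed} from the seed, with fresh random numbers, to obtain a pool $B_j$ of $b_j$ edges. We choose each $e_k$ of this stage outside $D=\{e_1,\dots,e_{k-1}\}$, so that it is uniform on $B_j$ conditionally on the pools. The choice will use only $B_0,\dots,B_j$, $D$ and fresh random numbers. Conditioning on later pools therefore does not affect its distribution.

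Assume that this has been done for the earlier selections, and condition on the pools. Then $|D|<b_j/2$, and for every edge $f$,
\[
\Pr(f\in D)\leq\sum_{i\geq0}2^i/b_i<1/2.
\]
By the supply--demand theorem (Gale, 1957), two distributions on finite sets have a coupling supported on a given relation if and only if every subset of the first set has probability at most that of the points related to it. Thus $D$ can be coupled with a uniform element of $B_j$ that lies outside $D$, provided that
\[
|F|/b_j\leq\Pr(F\not\subseteq D)\qquad\text{for all }F\subseteq B_j.
\]
If $|F|>b_j/2$, the right-hand side is one. If $1\leq|F|\leq b_j/2$, it exceeds $1/2$. So the coupling exists. The conditional distribution of $D$ is known to the sampler, who can compute the coupling and draw $e_k$ given $D$ without further observation. Unconditionally,
\[
\Pr(e_k=e)=\Pr(e\in B_j)/b_j=1/R.
\]

At the first stage with $N\leq b_j$ the whole graph is known, and we list all the remaining edges in uniformly random order. The number $k_0$ of earlier selections depends only on $N$. For $k>k_0$ we therefore have $\Pr(e_k=e)=(1-k_0/R)/(R-k_0)=1/R$.

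Only the stages $j\leq\log_2k$ are begun before $e_k$ is selected. Their pool sizes sum to at most $Ck\log^2(2k)$, which gives the bound on the cost.
\end{proof}

\subsection{Sampling of nodes}

When the degrees are bounded, a single uniformly drawn node can replace the equilibrium seed, so that no burn-in is required.

\begin{corollary}\label{cor:node}
Suppose that the degrees are at most a known number $d$, and that one uniformly drawn node is given. For any $k\leq N$, link tracing can select exactly $k$ distinct nodes, each with inclusion probability $k/N$, at expected cost at most $Ckd\exp(C\sqrt{\log(kd)})$.
\end{corollary}

\begin{proof}
Insert a midpoint in every edge, and attach $d-d_i$ leaves to each original node $i$. Each of the $Nd$ edges of the new graph has exactly one original end, and each original node has $d$ edges. A random edge at the given node is thus a uniform seed, and the new graph can be explored by observing original nodes only.

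Select $kd$ of its edges by Proposition \ref{prop:fixed}, and let $p_i$ be the proportion selected among the edges at $i$. Then $p_i\leq1$, $\sum_ip_i=k$ and $E(p_i)=k/N$. Apply Sampford's design once more.
\end{proof}

\section{Estimation}\label{estimation}

Let $\theta=\sum_{\kappa\in\Omega}y_\kappa$ be a total over the occurrences $\kappa$ of a motif, as in Zhang (2021). Given incidence weights with $\sum_ew_{e\kappa}=1$, we can write
\[
\theta=\sum_{e\in A}z_e,\qquad\text{where}\quad z_e=\sum_{\kappa\in\Omega}w_{e\kappa}y_\kappa.
\]
For a node $i$ one can give weight $1/d_i$ to each of its edges, and for a triangle weight $1/3$ to each of its sides. In both cases the relevant occurrences are identified by observing the two ends of $e$. Larger motifs may require further observation around the sampled edges.

Let $\bar z_s$ be the sample mean. The Horvitz--Thompson estimator takes the prediction form
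\begin{equation}\label{pred}
\hat\theta=R\bar z_s=\sum_{e\in s}z_e+(R-k)\bar z_s,
\end{equation}
in which the sampled edges are counted once each and only the others are estimated. The factor $R$ cancels in a ratio of totals. For node totals with known $N$, one can use Corollary \ref{cor:node} instead.

Let $\sigma_z^2=R^{-1}\sum_e(z_e-\theta/R)^2$. Let $v_z$ be the limit of $n$ times the variance of the mean of $z$ over $n$ steps of the stationary edge walk.

\begin{proposition}
Under the design of Proposition \ref{prop:fixed} or Theorem \ref{thm:main}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The estimator \eqref{pred} is unbiased for every $G$, $z$ and $k$.
\item If the $z_e$ are independent with common mean and variance $\sigma^2$, then the anticipated variance is $E(\hat\theta-\theta)^2=R^2(1-k/R)\sigma^2/k$.
\end{enumerate}
Under the design of Proposition \ref{prop:fixed} we have in addition, for every fixed $z$,
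\begin{equation}\label{var}
V(\bar z_s)\leq\frac{2\sigma_z^2}k+\frac{2Hv_z}T.
\end{equation}
\end{proposition}

\begin{proof}
Part (i) follows from \eqref{main}. Given $s$, the error $\hat\theta-\theta$ has coefficient $R/k-1$ on $k$ of the $z_e$ and coefficient $-1$ on the others, which gives (ii).

Inequality \eqref{var} is clear if a simple random sample is taken. Otherwise, centre $z$ so that $\theta=0$. The second-phase covariances $c_{ef}$ of the inclusion indicators have zero row sums and are non-positive for $e\neq f$. The second-phase variance of $\sum_{e\in s}z_e$ is thus
\[
\frac12\sum_{e\neq f}|c_{ef}|(z_e-z_f)^2\leq2\sum_ep_ez_e^2,
\]
and the right-hand side has expectation $2k\sigma_z^2$.

By \eqref{star} and Jensen's inequality, the first-phase variance of $\sum_ep_ez_e/k$ is at most the variance of the mean of $z$ along $\omega^*$. For each eigenvalue $x<1$ of $Q$ we have $\sum_{|j|<T}(1-|j|/T)x^{|j|}\leq2/(1-x)$. Taking inverses on the centred functions, this variance is therefore at most
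\[
\frac2{TR}\,z^\top(I-Q)^{-1}z\leq\frac{2H}{TR}\,z^\top(I-P)^{-1}z\leq\frac{2Hv_z}T.
\]
The first inequality uses $H\mathcal D_Q\geq\mathcal D_P$. The second holds because $v_z=R^{-1}z^\top(I+P)(I-P)^{-1}z$ and $P$ is positive semidefinite.
\end{proof}

Under the model in (ii), any design-unbiased estimator from a non-informative design with inclusion probabilities $\pi_e$ has anticipated variance at least $\sigma^2\sum_e(1/\pi_e-1)$ (Godambe and Joshi, 1965). Subject to $\sum_e\pi_e=k$, the minimum of this bound is the value in (ii). By this criterion, no sample of $k$ edges from a complete sampling frame would do better.

The sample is nevertheless clustered around its seed, which matters when $z$ varies slowly over $G$. The second term of \eqref{var} bounds this effect. Up to a factor $C\log^2(2k)$, it is the asymptotic variance of an edge walk whose length $T\log q$ is of the order of our bound on the cost.

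\section{Limitation of short lags}\label{illustration}

One might hope to obtain \eqref{main} more simply, by running LRW until enough distinct nodes have been seen and then subsampling. We show that this cannot work.

A \emph{sampler with memory $q$} holds a \emph{window}, which is a non-empty connected set of at most $q$ nodes. Initially it consists of the ends of the seed. A move either deletes a node from the window, or adds and observes a neighbour. Whenever a node is added, its neighbours are listed in a fresh random order. The sampler is told which entries coincide with nodes in the window or with entries in their lists, and nothing else about their identities. It may choose its moves using all past reports and auxiliary random numbers.

This covers LRW without jumps, with memory $3$. More generally, a $q$-lagged walk without jumps has memory at most $q+2$ if its transitions depend on the unlabelled sample graph of its last $q+1$ states. The analyst may keep all the identities, and use them for stopping and subsampling.

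\begin{theorem}\label{thm:lower}
Let $2\leq q\leq n$. For every sampler with memory $q$, there are arbitrarily large connected graphs with degrees at most $3$, each with a set $A_0$ of at least $R/5$ edges, such that the first $n$ distinct nodes observed are incident to at most $C\sqrt{nq}$ edges of $A_0$ on average.
\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzcd}[cramped, sep=small]
\vdots \arrow[d,dash] & & \circ \arrow[dd,dash] \arrow[dr,dash] & & & \circ \arrow[dd,dash] \arrow[dr,dash] & & \\
x \arrow[r,dash] \arrow[d,dash] & \circ \arrow[ur,dash] \arrow[dr,dash] & & \circ \arrow[r,dash] & \circ \arrow[ur,dash] \arrow[dr,dash] & & \circ \arrow[r,dash] & \cdots \\
\vdots & & \circ \arrow[ur,dash] & & & \circ \arrow[ur,dash] & &
\end{tikzcd}
\caption{A mouth $x$ in the core, and the first two diamonds of its tail}\label{fig:tail}
\end{figure}

\begin{proof}
Let $m=\lceil\sqrt{n/q}\,\rceil$ and $l=4q$. As the \emph{core}, take a connected cubic graph with $h$ edges and girth above $2n+4$. Such graphs exist with $h$ arbitrarily large (Erd\H{o}s and Sachs, 1963). Mark its edges independently with probability $1/m$.

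In each marked edge insert a midpoint, called a \emph{mouth}, and attach a \emph{tail} as in Figure \ref{fig:tail}. The tail consists of $2m$ diamonds followed by a cap, joined in series by single edges. The cap is the complete graph on four nodes with one edge subdivided, and is attached at the subdividing node. This gives a cubic graph $G_0$, whose nodes we call \emph{junctions}.

Obtain $G$ by replacing every edge of $G_0$ with a \emph{branch}, that is, a path of $l$ edges. Let $A_0$ consist of the edges in the last $m$ diamonds of all the tails. If there are $\eta$ marks, then $hl\leq R\leq(h+21m\eta)l$ and $|A_0|=5m\eta l$. Hence $|A_0|\geq R/5$ whenever $\eta\geq h/(2m)$, an event of probability at least $1/2$ for large $h$.

\smallskip
I. \emph{Motion between junctions.} Fix the seed, and let the sampler run indefinitely. The window and its neighbours never contain two junctions. When a junction is added, the window lies in one of its branches, and the other two branches cannot be told apart. Their order in the list can thus be decided by a fair coin that affects no report. A junction at the end of the seed is treated in the same way. The whole record of reports and moves is then independent of these coins and of $G_0$. We condition on this record.

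Say that the sampler \emph{turns} at a junction if it adds the junction from one branch, and is left in another when it deletes it. The record determines when the turns occur, and whether successive turns are at the same junction or at opposite ends of a branch. At each turn the coin makes the new branch uniform among the other two.

Group successive turns at the same junction into runs, and let $Y_1,Y_2,\dots$ be the junctions of these runs. Let $Y_0$ be the end of the seed's branch other than $Y_1$. If the run at $Y_t$ has $j$ turns, put $a_t=-(-1/2)^j$. Given the coins preceding this run, $Y_{t+1}$ equals $Y_{t-1}$ with probability $(1-2a_t)/3$, and each other neighbour in $G_0$ with probability $(1+a_t)/3$. If there is a last run, extend the sequence from it artificially, with $a_t=0$.

For a function $\varphi$ on the junctions, write $D_t=\varphi(Y_t)-\varphi(Y_{t-1})$. Then
\[
E(D_{t+1}\mid\text{past})=a_tD_t+\frac{1+a_t}3\sum_{y\sim Y_t}\{\varphi(y)-\varphi(Y_t)\}.
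\]
Let $c_t=a_t+a_ta_{t+1}+\cdots$. Since $|a_t|\leq1/2$, we have $|c_t|\leq1$ and $c_t=a_t(1+c_{t+1})$. It follows that
\[
V_t=\varphi(Y_t)+c_tD_t
\]
is a supermartingale as long as $\varphi$ is superharmonic at $Y_t$.

\smallskip
II. \emph{Tails are seldom penetrated.} Fix a mouth $x$, and define $\varphi$ as follows, with $\varphi(x)=0$. Along the tail of $x$, it increases by $1$ on each joining edge and by $1/2$ on each of the four outer edges of each diamond. It is constant on the cap. Within distance $n+1$ of $x$ in $G_0$, the core is a tree. There $\varphi$ decreases by $1/2$ on each of the two edges at $x$, and the decrement is halved after every original core node. On each other tail, $\varphi$ equals its value at the mouth.

This function is superharmonic within distance $n$ of $x$. Its increments are at most $1$ in absolute value, and $\varphi\geq-3/2$. Thus $V_t\geq-5/2$. Also $V_t\leq1$ when $Y_t=x$, whereas $V_t\geq2m-2$ when $Y_t$ is the entrance of the $m$th diamond. Apply optional stopping from the first time that $Y_t=x$. The probability of reaching this entrance, before going further than $n$ from $x$, is at most
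\[
\frac{1+5/2}{2m-2+5/2}\leq\frac2m.
\]
A sampler that starts outside the tail must do precisely this if its first $n$ distinct nodes are to meet the part of $A_0$ in that tail.

\smallskip
III. \emph{Averaging over the marks.} The \emph{piece} of a core edge is the set of edges of $G$ derived from it, including any tail. Its expected size is at most $22l$. Fix a core edge, its mark, and a seed in its piece.

For any other core edge, consider the event that one of its ends is among the first $n$ distinct nodes observed. This event is decided before the sampler enters that piece, and is independent of its mark. A connected set of $n$ nodes contains at most $1+n/l$ junctions, so at most $3(1+n/l)$ of these events occur. By II, the expected number of edges of $A_0$ that are met is at most
\[
5ml\Big\{1+3\Big(1+\frac nl\Big)\cdot\frac1m\cdot\frac2m\Big\}\leq C\sqrt{nq}.
\]
The sum of these numbers over all seeds therefore has expectation at most $22lh\,C\sqrt{nq}$. Since $R\geq lh$, their average over the seeds has expectation at most $C\sqrt{nq}$. Some marking with $\eta\geq h/(2m)$ thus has the required property.
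\end{proof}

\begin{corollary}
Suppose that a design selects $k\geq q$ distinct edges, with equal inclusion probabilities, among those incident to the nodes observed by a sampler with memory $q$. If it does so at expected cost at most $n_0$ in all sufficiently large connected graphs with degrees at most $3$, then $n_0\geq k^2/(Cq)$.
\end{corollary}

\begin{proof}
Clearly $n_0\geq k/3$. Apply Theorem \ref{thm:lower} with $n=\lceil10n_0\rceil$. The sample contains on average at least $k/5$ edges of $A_0$. The runs that cost more than $n$ have probability at most $1/10$, so they account for at most $k/10$ of these. Hence $k/10\leq C\sqrt{nq}$.
\end{proof}

The deficiency is in the data, so reweighting cannot repair it. In the graphs of Theorem \ref{thm:lower}, LRW meets only $C\sqrt n$ edges in a domain that makes up at least a fifth of the population. At the same expected cost, the design of Theorem \ref{thm:main} selects on average $n^{1-o(1)}$ of them.

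\section{Some remarks on future research}\label{remark}

We do not know whether the factor $\exp(C\sqrt{\log k})$ in \eqref{main} can be replaced by a power of $\log k$, or by a constant. Nor do we know whether exactly equal probabilities can be had with a nearly linear bound on the maximum cost, in place of the expected cost.

The constants in Lemma \ref{lem:key} are far too large to guide the choice of $M$ in a survey. One can, however, run the leaping walk with any $q$, $T$ and $M$, and select each edge $f$ with probability $\min(1,n_f/M)$. The inclusion probabilities are then at most $T/(MR)$, and their total shortfall is $E(\nu)/M$, which can be estimated from the walk itself. It would be useful to learn how small $M$ can be in real networks.

We have counted observations and treated computation as free. A leap takes at most $8q^2$ steps, so the design of Section \ref{fixed} takes $k^{3+o(1)}$ steps of the edge walk on average. For the coupling in Section \ref{sequential} we have given no efficient algorithm.

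Finally, the second-order inclusion probabilities remain unknown, so that design-unbiased variance estimation rests on independent seeds. One may ask how far these probabilities can also be prescribed for nearby pairs of edges.

\end{document}
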